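# Limits of Coordinatewise Penalization for Estimating Functions That Are Not Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed dimension, penalized estimating functions can have the oracle property without being gradients. We show that this generality does not extend to uniform sparse error bounds. We construct a linear estimating function in $d$ dimensions, with equicorrelated Gaussian noise, whose slope matrix has all principal minors equal to 1 and a condition number polylogarithmic in $d$. Let continuous nonnegative penalty derivatives be chosen in advance, separately for each coefficient. Then at some true vector with at most one nonzero entry, with probability at least 2/5, the penalized equation has a solution with squared error at least $d/n$, up to logarithmic factors. For the weighted LASSO, elastic net, SCAD, and hard thresholding penalties, this holds for every solution. Thresholding the unpenalized root achieves $1/n$, up to logarithmic factors.

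We also prove an upper bound that does not require a definite slope matrix. It covers penalties between hard thresholding and the LASSO, at a level dominating the noise. With $s$ nonzero coefficients, a solution with the sparse rate exists if the principal submatrices of order up to a multiple of $K^2s$ have positive determinants, bounded norms, and inverses of norm at most $K$. Examples show that this order is sharp and that positivity cannot be dropped.

**Keywords:** Linear complementarity; Lower bound; Oracle property; P-matrix; Variable selection; Zero-crossing

## 1. INTRODUCTION

One purpose of variable selection is to make the estimation error depend on the number $s$ of relevant predictors rather than on the number $d$ of candidates. For least squares with a well-conditioned design, the LASSO (Tibshirani 1996) does this. Its squared error is of order $s\log d/n$, whatever the values of the nonzero coefficients (Bickel, Ritov, and Tsybakov 2009).

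Many estimators are defined by an estimating function $\mathbf U(\beta)$ with no underlying objective function. Extending work of Fu (2003), Johnson, Lin, and Zeng (2008) proposed selecting variables through the penalized functions

$$U_j^P(\beta)=U_j(\beta)-nq_j(|\beta_j|)\operatorname{sgn}(\beta_j),\qquad j=1,\ldots,d,\tag{1}$$

where the penalty derivatives $q_j$ may vary with $j$. They obtained the oracle property of Fan and Li (2001) for fixed $d$ and a fixed true vector. Their argument requires invertibility of the slope matrix and of its submatrix for the true model, but neither symmetry nor definiteness.

Later theory in growing dimension does assume definiteness. This includes the work of Wang, Zhou, and Qu (2012) on generalized estimating equations. It also includes the general theory of Gauss and Nagler (2026, condition A4), which covers stepwise estimators and coefficient-specific tuning. It is natural to ask whether a well-conditioned slope matrix is enough, at least if the penalties may be tailored to it.

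We show that it is not. In our example every submodel is identified, and the weighted LASSO equation has a unique solution. Nevertheless, for every nonrandom choice of weights, the worst-case error over vectors with at most one nonzero entry is, up to logarithms, that of performing no selection. The same holds for every solution under the other standard penalties, and for at least one solution under arbitrary continuous $q_j\ge0$. We then give a condition without definiteness under which the sparse rate is attained, and show that it is sharp in two respects.

The closest lower bound that we know is due to Zhang, Wainwright, and Jordan (2017), who treated least squares with arbitrary separable penalties. Kelner, Koehler, Meka, and Rohatgi (2021) treated the preconditioned LASSO. In those settings the loss can be at most polynomial in the condition number of the design, apart from logarithms, because of the known upper bounds for the LASSO. Here a polylogarithmic condition number produces a loss of nearly $d$. Moreover, for nonconvex penalties Zhang et al. bounded the error of certain local minima, whereas our bound for the smoothly clipped absolute deviation (SCAD) and hard thresholding penalties covers all solutions. The effect also differs from the nonuniformity described by Leeb and Pötscher (2008). That effect is already present with one coefficient, while ours comes from the spread of error to other coefficients.

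Equations of LASSO type with nonsymmetric slopes also occur in temporal difference learning. Johns, Painter-Wakefield, and Parr (2010) used positivity of the principal minors to obtain existence and uniqueness. Geist, Scherrer, Lazaric, and Ghavamzadeh (2012) proposed a Dantzig selector to avoid that requirement. Our lower bound shows that the penalized equation can fail statistically even when the requirement is met.

Section 2 sets out the model and the notion of solution. Section 3 contains the results, and Section 4 describes the examples. Section 5 discusses their scope. The proofs are in the appendices.

## 2. PENALIZED ESTIMATING FUNCTIONS

### 2.1 General Setting

Let $\beta_0$ be the true vector, and write $\Delta=\beta-\beta_0$. A *penalty system* is a list $(q_1,\ldots,q_d)$ of continuous functions from $[0,\infty)$ to $[0,\infty)$. Put $\operatorname{Sgn}(t)=\{\operatorname{sgn}t\}$ for $t\ne0$ and $\operatorname{Sgn}(0)=[-1,1]$. When $\mathbf U$ is continuous, $\beta$ is a *zero-crossing* of (1), in the sense of Johnson et al. (2008), exactly when

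$$n^{-1}U_j(\beta)\in q_j(|\beta_j|)\operatorname{Sgn}(\beta_j),\qquad j=1,\ldots,d.\tag{2}$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbf A_{TT}$ for the principal submatrix of $\mathbf A$ indexed by $T$. The letters $c$ and $C$ denote positive universal constants.

### 2.2 Linear Estimating Functions

Our examples have the form

$$n^{-1}\mathbf U(\beta)=\xi-\mathbf A\Delta,\qquad \xi\sim N(\mathbf 0,\mathbf V/n),\tag{3}$$

where $\mathbf V$ is positive definite with unit diagonal. Every such function arises from a regression with $n\ge d$ observations. Take instruments $\mathbf Z$ with $\mathbf Z^T\mathbf Z=n\mathbf V$, predictors $\mathbf X=\mathbf Z\mathbf V^{-1}\mathbf A$, and responses $\mathbf Y\sim N(\mathbf X\beta_0,\mathbf I)$, and set $\mathbf U(\beta)=\mathbf Z^T(\mathbf Y-\mathbf X\beta)$. The Gaussian tail bound gives

$$P\{\|\xi\|_\infty\le2(\log d/n)^{1/2}\}\ge1-1/d.\tag{4}$$

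### 2.3 Triangular Systems

Triangular slopes arise when parameters are estimated in stages. If $\mathbf A$ is lower triangular with unit diagonal, then (2) is solved one coordinate at a time. The $j$th step is the scalar problem

$$z-t\in q(|t|)\operatorname{Sgn}(t),\tag{5}$$

with $q=q_j$, $t=\beta_j$, and $z=\beta_{0j}+\xi_j-\sum_{k<j}A_{jk}\Delta_k$.

Let $\psi(t)=t+q(t)$. Call a root $t$ of (5) *admissible* if $\psi(t')\le2|z|$ for all $0\le t'<|t|$. Call a zero-crossing admissible if each of its coordinates is.

The root with modulus $\min\{t\ge0:\psi(t)\ge|z|\}$ is admissible, so every penalty system has an admissible zero-crossing. All roots are admissible when $\psi(t')\le2\psi(t)$ for $t'\le t$. This holds for the LASSO, the elastic net, and SCAD, for which $\psi$ is increasing. It also holds for hard thresholding, where $q(t)=2(\lambda-t)_+$. Thus *every* zero-crossing is admissible under these four penalties, with any coefficient-specific tuning.

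## 3. MAIN RESULTS

The first theorem allows the statistician to prepare $N$ penalty systems and to choose among them in any way after seeing the data. The basic case is $N=1$.

**Theorem 1.** Let $d=2mN$, where $1\le N\le m$ and $d$ is sufficiently large, and put $L=1+\log d$. There exist a lower triangular matrix $\mathbf A$ with unit diagonal and a positive definite equicorrelation matrix $\mathbf V_0$ with the following properties. The spectral norms and absolute row sums of $\mathbf A$ and $\mathbf A^{-1}$ are at most $CL^6$. In model (3), for any $n\ge d$ and any $N$ nonrandom penalty systems:

a. If $\mathbf V=\mathbf V_0$, there is a $\beta_0$ with at most $N$ nonzero entries such that, with probability at least $2/5$, every admissible zero-crossing of every one of the systems satisfies
$$\|\hat\beta-\beta_0\|^2\ge\frac{c\,d}{NnL^{12}}.$$

b. Let $\mathbf V$ be arbitrary, and suppose that all of the penalties satisfy $q_j(0)\ge\lambda\ge CL^7n^{-1/2}$. Then there is a $\beta_0$ with at most $N$ nonzero entries such that, with probability at least $1-1/d$, every such zero-crossing satisfies
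$$\|\hat\beta-\beta_0\|^2\ge\frac{c\,\lambda^2d}{NL}.$$

c. Let $\mathbf V$ be arbitrary, and let $\beta_0$ have $s$ nonzero entries. With probability at least $1-1/d$, the root of $\mathbf U$ has squared error at most $CdL^{13}/n$. On the same event, thresholding that root at a level not depending on $\beta_0$ gives squared error at most $CsL^{13}/n$.

The proof is given in Appendix A.

**Remark 1.** The penalties may depend on $\mathbf A$, $\mathbf V$, and $n$, and in part a some coefficients may be left unpenalized. Multiplying the equations by positive constants only changes the penalty system, so this is covered too. For $N=1$, part c shows that the bound in part a matches the error of the unpenalized root up to logarithms. The gap between parts a and c remains $d^{1-o(1)}$ when $N=d^{o(1)}$. Hence cross-validation over a grid of that size cannot close it.

**Remark 2.** Every principal minor of $\mathbf A$ equals 1, and condition C.1 of Johnson et al. (2008) holds with no remainder. Their oracle property therefore holds for SCAD at each fixed $\beta_0$ when $d$ is fixed, $\lambda_n\to0$, and $n^{1/2}\lambda_n\to\infty$. Part b applies to the same procedure for all large $n$. There is no conflict, because the unfavorable $\beta_0$ depends on $n$ and on the penalties.

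For the upper bound we allow $\mathbf U$ to be nonlinear and discontinuous. Write

$$n^{-1}\mathbf U(\beta)=\mathbf r(\beta)-\mathbf A\Delta,$$

and suppose that $\beta_0$ has $s\ge1$ nonzero entries. For $\lambda>0$, $K\ge1$, $M\ge1$, and an integer $p$, consider the following conditions.

**P.1.** Whenever $|T|\le p$, we have $\det\mathbf A_{TT}>0$, $\|\mathbf A_{TT}\|\le M$, and $\|\mathbf A_{TT}^{-1}\|\le K$.

**P.2.** For all $j$ and $t\ge0$, we have $(\lambda-2t)_+\le q_j(t)\le\lambda$.

**P.3.** We have $\|\mathbf r(\beta)\|_\infty\le\lambda/(8K)$ on the set $D$ of vectors $\beta$ with at most $p$ nonzero entries and $\|\Delta\|\le4K\lambda\sqrt s$.

**Theorem 2.** Suppose that conditions P.1–P.3 hold with $p\ge1026M^2K^2s$. Then there is a $\hat\beta$ with at most $513M^2K^2s$ nonzero entries such that

$$\|\hat\beta-\beta_0\|\le4K\lambda\sqrt s$$

and, for each $j$, the distance from $U_j(\hat\beta)$ to $nq_j(|\hat\beta_j|)\operatorname{Sgn}(\hat\beta_j)$ is at most $\limsup_{\beta\to\hat\beta}|U_j(\beta)-U_j(\hat\beta)|$. In particular, $\hat\beta$ is a zero-crossing if $\mathbf U$ is continuous.

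**Remark 3.** Condition P.2 includes the LASSO, SCAD, and hard thresholding with parameter $\lambda/2$. In model (3), take $\lambda=16K(\log d/n)^{1/2}$. Then P.3 holds on the event in (4), and the squared error is at most $CK^4s\log d/n$. No incoherence condition or minimum signal strength is needed.

**Remark 4.** Condition P.1 does not imply definiteness, even on sparse vectors. Let $\Pi$ be a cyclic permutation matrix of order 3, and let $\mathbf A$ be block diagonal with blocks $\mathbf I+3\Pi$. The principal minors of a block are 1 and 28, so P.1 holds for every $p$ with constant $K$ and $M$. Yet the quadratic form of a block equals $-1$ at $(1,-1,0)^T$.

The last theorem shows how little P.1 can be weakened.

**Theorem 3.** Let $K$, $s$, and $\ell$ be positive integers, and let $\lambda>0$. In model (3), the following hold on the event $\|\xi\|_\infty\le\lambda/16$.

a. For $d=2s+2K^2s\ell$, there is a triangular $\mathbf A$ with positive diagonal such that $\|\mathbf A\|\le C$, $\|\mathbf A^{-1}\|\le CK$, and
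$$\|\mathbf A_{TT}^{-1}\|\le CK\quad\text{whenever }|T|\le K^2s/102.$$
At some $\beta_0$ with $s$ nonzero entries, for any penalties satisfying P.2, every zero-crossing estimates at least $d/4$ of the zero coefficients to be $2\lambda$ or more.

b. For $d=2\ell+1$, there is an $\mathbf A$ with unit diagonal such that $\|\mathbf A_{TT}\|\le C$ and $\|\mathbf A_{TT}^{-1}\|\le C$ for all $T$. At some $\beta_0$ with one nonzero entry, every zero-crossing for the LASSO penalty $q_j\equiv\lambda$ estimates at least $\ell$ of the zero coefficients to be $2\lambda$ or more.

Theorems 2 and 3 are proved in Appendices B and C.

**Remark 5.** In Theorem 3, $\ell$ is arbitrary and the squared error is at least $\lambda^2d$. Part a therefore shows that the order $K^2s$ in Theorem 2 is sharp when $M$ is a sufficiently large constant. For the least squares LASSO, order $Ks$ suffices (Bickel et al. 2009, sec. 4). Part b shows that the signs of the determinants cannot be ignored, even when all submodels are uniformly well conditioned.

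**Remark 6.** With $K=s=1$, part a gives a banded matrix with bounded condition number. On it, the LASSO, SCAD, and hard thresholding fail for every $\mathbf V$, with probability at least $1-1/d$, at any given level $\lambda\ge32(\log d/n)^{1/2}$ in P.2.

## 4. CONSTRUCTIONS

### 4.1 The Matrix in Theorem 1

Set
$$W=10^6L^2,\qquad \alpha=1/(2W^2),\qquad g=W^3/L.$$
Let $\mathbf H$ be the $m\times m$ matrix with $H_{ij}=1/(i-j)$ for $i>j$ and zeros elsewhere. The matrix $\mathbf A$ consists of $N$ identical diagonal blocks. Within a block, write $\Delta=(u_1,v_1,\ldots,u_m,v_m)^T$. The two entries of $\mathbf A\Delta$ for the $j$th pair are

$$u_j-x_j,\qquad v_j+(1+\alpha)u_j-x_j,\qquad\text{where }\ \mathbf y=\alpha\mathbf u+\mathbf v,\quad \mathbf x=g\mathbf H\mathbf y.\tag{6}$$

To see the idea, ignore the noise, and regard $x_j$ as the input to pair $j$ and $y_j$ as its output. If neither coefficient is shrunk, then $y_j=0$, which is why the unpenalized system is stable. If exactly one coefficient is set to zero, then $y_j$ is $x_j$ or $\alpha x_j$, and the factor $g$ amplifies it.

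Any two thresholds leave a range of inputs on which this amplification occurs. Only logarithmically many ranges matter, so many pairs share one. The harmonic kernel $\mathbf H$ passes the error along many of those pairs, wherever they are located. This role of $\mathbf H$ was suggested by the graphs of Erdős, Graham, and Szemerédi (1975), which retain long paths after the deletion of vertices. That a static nonlinearity can sustain activity in a stable linear system is familiar in control theory (e.g., Heath, Carrasco, and de la Sen 2015).

### 4.2 The Matrices in Theorem 3

For part a, divide the coordinates into sets $S$ and $F$ of size $s$, followed by sets $E_1,G_1,\ldots,E_\ell,G_\ell$ of size $k=K^2s$. Let $\bar\Delta_T$ be the average of $\Delta$ over $T$, and define

$$(\mathbf A\Delta)_j=\begin{cases}\Delta_j,&j\in S,\\ \Delta_j/K-12\bar\Delta_S,&j\in F,\\ \Delta_j-4\bar\Delta_F/K,&j\in E_1,\\ \Delta_j-\bar\Delta_{E_i}/32,&j\in G_i,\\ \Delta_j-2\bar\Delta_{E_i}+48\bar\Delta_{G_i},&j\in E_{i+1}.\end{cases}\tag{7}$$

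The true vector equals $-\lambda/4$ on $S$ and zero elsewhere.

For part b, write $\Delta=(\Delta_0,u_1,v_1,\ldots,u_\ell,v_\ell)^T$. The first entry of $\mathbf A\Delta$ is $\Delta_0$, and the entries for pair $i$ are

$$u_i+2v_i-x_i,\qquad 2u_i+v_i,\qquad\text{where }\ x_1=8\Delta_0,\quad x_{i+1}=v_i.\tag{8}$$

The first entry of the true vector is $-\lambda/4$, and the others are zero.

## 5. REMARKS

Formula (1) ties the $j$th equation to the $j$th coefficient. Setting a coefficient to zero therefore also relaxes an equation, and may destroy a cancellation on which the full system depends. Theorem 1 shows that penalties fixed in advance cannot always prevent this. Theorem 2 identifies submodels whose stability is enough to guarantee a good solution.

The lower bounds concern the general method. They do not implicate the Buckley–James or missing-data applications when the slope matrix is definite. Nor do they cover unrestricted data-dependent penalties, such as the adaptive LASSO of Zou (2006). Indeed, Theorem 1c shows that a preliminary root can be put to good use.

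The constants in Theorem 1 are very large, so its separation is asymptotic. The examples in Theorem 3 have modest entries. We do not know whether Theorem 1a holds with $\mathbf V=\mathbf I$, or with a condition number bounded independently of $d$.

## References

Bickel PJ, Ritov Y, Tsybakov AB. Simultaneous Analysis of Lasso and Dantzig Selector. The Annals of Statistics 2009;37:1705–1732.

Chen X, Xiang S. Perturbation Bounds of P-Matrix Linear Complementarity Problems. SIAM Journal on Optimization 2007;18:1250–1265.

Erdős P, Graham RL, Szemerédi E. On Sparse Graphs With Dense Long Paths. Computers and Mathematics With Applications 1975;1:365–369.

Fan J, Li R. Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties. Journal of the American Statistical Association 2001;96:1348–1360.

Fu WJ. Penalized Estimating Equations. Biometrics 2003;59:126–132.

Gale D, Nikaido H. The Jacobian Matrix and Global Univalence of Mappings. Mathematische Annalen 1965;159:81–93.

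Gauss J, Nagler T. Asymptotics for Estimating a Diverging Number of Parameters, With and Without Sparsity. arXiv:2411.17395, version of August 2026.

Geist M, Scherrer B, Lazaric A, Ghavamzadeh M. A Dantzig Selector Approach to Temporal Difference Learning. International Conference on Machine Learning; 2012.

Heath WP, Carrasco J, de la Sen M. Second-Order Counterexamples to the Discrete-Time Kalman Conjecture. Automatica 2015;60:140–144.

Johns J, Painter-Wakefield C, Parr R. Linear Complementarity for Regularized Policy Evaluation and Improvement. Advances in Neural Information Processing Systems 23; 2010.

Johnson BA, Lin DY, Zeng D. Penalized Estimating Functions and Variable Selection in Semiparametric Regression Models. Journal of the American Statistical Association 2008;103:672–680.

Kelner J, Koehler F, Meka R, Rohatgi D. On the Power of Preconditioning in Sparse Linear Regression. IEEE Symposium on Foundations of Computer Science; 2021.

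Leeb H, Pötscher BM. Sparse Estimators and the Oracle Property, or the Return of Hodges' Estimator. Journal of Econometrics 2008;142:201–211.

Tibshirani R. Regression Shrinkage and Selection via the Lasso. Journal of the Royal Statistical Society, Ser B 1996;58:267–288.

Wang L, Zhou J, Qu A. Penalized Generalized Estimating Equations for High-Dimensional Longitudinal Data Analysis. Biometrics 2012;68:353–360.

Zhang CH, Huang J. The Sparsity and Bias of the Lasso Selection in High-Dimensional Linear Regression. The Annals of Statistics 2008;36:1567–1594.

Zhang Y, Wainwright MJ, Jordan MI. Optimal Prediction for Sparse Linear Models? Lower Bounds for Coordinate-Separable M-Estimators. Electronic Journal of Statistics 2017;11:752–799.

Zou H. The Adaptive Lasso and Its Oracle Properties. Journal of the American Statistical Association 2006;101:1418–1429.

## APPENDIX A: PROOF OF THEOREM 1

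Put $\sigma=n^{-1/2}/1000$ for part a and $\sigma=\lambda/8$ for part b. In both cases let
$$\eta=\sigma/(4W^3)=\alpha\sigma/(2W).$$
For a penalty $q$, let $\Psi(t)=\max_{0\le t'\le t}\psi(t')$. Define the *scale* of $q$ by
$$\tau=\inf\{t\ge\eta:\Psi(t)\le8t\}\in[\eta,\infty].$$
Note that $\tau\ge q(0)/8$.

**Lemma A.1.** An admissible root $t$ of (5) lies between $0$ and $z$. Moreover:

a. If $|z|<q(0)/2$, then $t=0$.

b. If $z>8\tau$, then $t\ge\tau$.

c. If $|z|<\tau$, then $|t|\le|z|/4+\eta$.

*Proof.* The first assertion holds because $q\ge0$. Part a follows from admissibility with $t'=0$. If $|t|\le\tau<\infty$, then $|z|\le\psi(|t|)\le\Psi(\tau)\le8\tau$, which gives part b. In part c we have $|t|<\tau$, so either $|t|<\eta$ or $8|t|<\Psi(|t|)\le2|z|$. ∎

The next lemma describes one pair whose true coefficients are $0$ and $-B$.

**Lemma A.2.** Consider two penalties with scales $a$ and $b$. Let $w\ge0$, $|e|\le2\eta$, and $B\ge0$. Let $u$ be an admissible root at $w$ for the first penalty, and put $z=w+e-(1+\alpha)u$. Let $t$ be an admissible root at $z-B$ for the second penalty, and put $v=t+B$ and $y=\alpha u+v$.

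a. We have $y\ge-2\eta$.

b. If $B=0$ and $w\ge20\min(a,b)$, then $\max(u,v)\ge\min(a,b)$.

Suppose also that $a\ge\sigma$ and $\sigma\le b<\infty$. Define the *level* of the pair by $\theta=b$ if $a>Wb$, and $\theta=a$ otherwise.

c. If $B=0$ and $20\theta\le w\le W\theta$, then $y\ge\alpha\theta/2$.

d. If $B=b/4$ and $w\le W\theta$, then $y\ge\alpha\theta/2$.

*Proof.* Since $0\le u\le w$, we have $z\ge-\alpha u-2\eta$. Hence $t\ge\min(0,z-B)\ge-\alpha u-2\eta-B$, which is part a.

For part b, suppose that $u<\min(a,b)$. Lemma A.1b then forces $\min(a,b)=b$. Thus $z\ge20b-2\eta-2b>8b$, and so $v\ge b$.

In parts c and d we have $\theta\le Wb$, so $\alpha u\le\alpha W^2b=b/2$. The negative part of $z-B$ is therefore at most $\alpha u+2\eta+B<b$. Lemma A.1c gives $t\ge-(\alpha u+2\eta+B)/4-\eta$, that is,
$$y\ge\tfrac34(\alpha u+B)-\tfrac32\eta.\tag{A.1}$$
For $B=b/4$ this yields $y\ge b/8\ge\alpha\theta/2$, proving part d.

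In part c, suppose first that $\theta=a$. Then $u\ge a$ by Lemma A.1b, and (A.1) gives the claim. Otherwise $\theta=b$ and $w\le Wb<a$, so $u\le w/4+\eta$. It follows that $z\ge w/2-4\eta>8b$, and hence $y\ge v\ge b$. ∎

**Norms and part c.** The row and column sums of $\mathbf H$ are at most $L$, so the required norms of $g\mathbf H$ are at most $W^3$. If the two expressions in (6) equal $f_j$ and $f'_j$, then
$$\mathbf y=\mathbf f'-\mathbf f,\qquad \mathbf u=\mathbf f+g\mathbf H\mathbf y,\qquad \mathbf v=\mathbf y-\alpha\mathbf u.$$
This proves the bounds on $\mathbf A$ and $\mathbf A^{-1}$.

On the event in (4), each coordinate of the root $\beta_0+\mathbf A^{-1}\xi$ has error at most $h=CL^6(\log d/n)^{1/2}$. Its squared error is at most $dh^2$. Setting to zero the entries of modulus at most $h$ gives squared error at most $4sh^2$. This proves part c.

**The noise.** For part a, let $\gamma=1/(8000W^3\sqrt{\log d})$ and $\mathbf V_0=(1-\gamma^2)\mathbf 1\mathbf 1^T+\gamma^2\mathbf I$. We may write $\xi_k=\mu+\gamma n^{-1/2}\zeta_k$, where $\mu\sim N(0,(1-\gamma^2)/n)$ and the $\zeta_k$ are standard normal. With probability at least $0.48-1/d\ge2/5$, we have $30\sigma\le\mu\le3000\sigma$ and
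$$|\xi_k-\mu|\le\eta\quad\text{for all }k.\tag{A.2}$$
For part b, put $\mu=0$. Then (A.2) holds with probability at least $1-1/d$, by (4) and the assumption on $\lambda$.

The rest of the argument is deterministic on these events. Assign one diagonal block of $\mathbf A$ to each penalty system. The blocks do not interact, so it suffices to treat one block and one system, using at most one nonzero true coefficient. From now on $\Delta$ is the error of an admissible zero-crossing within that block.

Let $a_j,b_j$ be the scales of pair $j$, and relabel its two noise terms as $\xi_j,\xi'_j$. We always take the true coefficients of the pair to be $0$ and $-B_j$, with $B_j\ge0$. By (6), its errors obey the equations of Lemma A.2 with
$$w_j=x_j+\xi_j,\qquad e_j=\xi'_j-\xi_j.$$

**Positivity.** Put $y_j^+=y_j+2\eta$ and $\mathbf x^+=g\mathbf H\mathbf y^+$. Since $0\le x_j^+-x_j\le2\eta W^3=\sigma/2$,
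$$|w_j-\mu-x_j^+|\le\sigma.\tag{A.3}$$

We show by induction that $y_j^+\ge0$ for all $j$. If this holds before index $j$, then $x_j^+\ge0$. In part a it follows that $w_j\ge29\sigma$, and Lemma A.2a applies.

In part b it follows that $w_j\ge-\sigma$, and Lemma A.2a applies if $w_j\ge0$. If $w_j<0$ and $B_j=0$, then $u_j=v_j=0$ by Lemma A.1a, because $q(0)/2\ge4\sigma$ for every penalty. If $B_j>0$, then all earlier errors vanish by the same lemma, so $x_j=u_j=0$. For this pair we redefine $w_j=0$ and $e_j=\xi'_j$. This preserves its equations and (A.3), and makes Lemma A.2 applicable. The induction is complete.

For $i>j$, partial fractions give
$$(\mathbf H^2)_{ij}=\frac2{i-j}\sum_{h=1}^{i-j-1}\frac1h\le2LH_{ij}.$$
Because $\mathbf y^+\ge\mathbf 0$, we obtain $\mathbf H\mathbf x^+\le2L\mathbf x^+$ coordinatewise. Therefore
$$\mathbf x^+\ge\tfrac12\mathbf H\{g\mathbf y^++\mathbf x^+/(2L)\}.\tag{A.4}$$

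Let $\Lambda=8W^3\sigma\sqrt m$. We distinguish three cases, which depend on the penalties but not on the noise.

**Case 1: some $b_j$ exceeds $\Lambda$.** Take $B_j=\Lambda/2$, and suppose that $\|\Delta\|\le\sigma\sqrt m$. Then $|x_j|\le2W^3\sigma\sqrt m$, and
$$|x_j+\xi'_j-(1+\alpha)u_j|\le3\Lambda/8.$$
The second coefficient of the pair is thus an admissible root at a point of modulus at most $7\Lambda/8<b_j$. By Lemma A.1c its modulus is at most $\Lambda/4$. Hence $v_j\ge\Lambda/4$, a contradiction. So $\|\Delta\|^2>m\sigma^2$.

**Case 2: at least $m/2$ pairs have $\min(a_j,b_j)<\sigma$.** This cannot occur in part b, where all scales are at least $\lambda/8$. In part a, take all $B_j=0$. Since $w_j\ge29\sigma$, Lemma A.2b gives $\max(u_j,v_j)\ge\eta$ for each of these pairs. Hence $\|\Delta\|^2\ge m\eta^2/2$.

**Case 3: neither of the above.** At least $m/2$ pairs have $\min(a_j,b_j)\ge\sigma$ and a level $\theta_j\in[\sigma,W\Lambda]$. The number of dyadic intervals needed to cover this range is at most
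$$1+\log_2(8W^4\sqrt m)\le100L.$$
Put $\delta=1/(400L)$. There are then a number $\vartheta\ge\sigma$ and a set $J$ of at least $2\delta m$ of these pairs such that $\vartheta\le\theta_j<2\vartheta$ on $J$.

We choose a starting point by the rising sun argument. Let $j_0-1$ be the last minimizer of $i\mapsto|J\cap[1,i]|-\delta i$ over $0\le i\le m$. This function is zero at $0$ and at least $\delta m$ at $m$. Consequently $j_0\in J$, $|J\cap[j_0,m]|\ge\delta m$, and $|J\cap[j_0,i-1]|\ge\delta(i-j_0)$ for $j_0<i\le m$. In particular,
$$\sum_{j\in J\cap[j_0,i-1]}H_{ij}\ge\delta,\qquad j_0<i\le m.\tag{A.5}$$

Take $B_{j_0}=b_{j_0}/4$. Call $j\in J$ *active* if $y_j\ge\alpha\vartheta/2$ or $w_j>W\vartheta$. In the second event, (A.3) gives $x_j^+\ge W\vartheta/2$. Thus every active index satisfies
$$gy_j^++x_j^+/(2L)\ge W\vartheta/(4L).\tag{A.6}$$

The index $j_0$ is active by Lemma A.2d. Let $i\in J$ with $i>j_0$, and suppose that all of $J\cap[j_0,i-1]$ is active. By (A.3)–(A.6),
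$$w_i\ge\frac{\delta W\vartheta}{8L}-\sigma\ge40\vartheta\ge20\theta_i.$$
Either $w_i>W\theta_i$ or Lemma A.2c applies, and in both events $i$ is active.

By induction, $w_i\ge20\theta_i$ for every $i\in J$ beyond $j_0$. Since $\theta_i\ge\min(a_i,b_i)\ge\sigma$, Lemma A.2b gives $\max(u_i,v_i)\ge\sigma$ for all of these indices. Because $m\ge\sqrt{d/2}$, we have $\delta m\ge2$ for large $d$. Hence $\|\Delta\|^2\ge\delta m\sigma^2/2$.

In part a, all three cases give $\|\Delta\|^2\ge m\eta^2/2\ge cm/(nL^{12})$. In part b, Cases 1 and 3 give $\|\Delta\|^2\ge c\lambda^2m/L$. Substituting $m=d/(2N)$ completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 2

The following lemma is a version of known facts on linear complementarity (see Chen and Xiang 2007).

**Lemma B.1.** Suppose that every principal submatrix of $\mathbf B$ has a positive determinant and an inverse of norm at most $K$. For each $\mathbf z$ and each $\omega\ge\mathbf 0$, the system $(\mathbf z-\mathbf B\beta)_j\in\omega_j\operatorname{Sgn}(\beta_j)$ has a unique solution. The solution is continuous in $(\mathbf z,\omega)$ and $K$-Lipschitz in $\mathbf z$.

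*Proof.* Project $\mathbf f+\mathbf B^{-1}(\mathbf z-\mathbf f)$ onto the box $\prod_j[-\omega_j,\omega_j]$. By Brouwer's theorem this map of $\mathbf f$ has a fixed point, and $\beta=\mathbf B^{-1}(\mathbf z-\mathbf f)$ is then a solution.

The difference $\mathbf h$ of two solutions satisfies $h_j(\mathbf B\mathbf h)_j\le0$ for all $j$. For a matrix with positive principal minors this forces $\mathbf h=\mathbf 0$ (Gale and Nikaido 1965). The solution is locally bounded and has a closed graph, so it is continuous.

For fixed $\omega$, the values of $\mathbf z$ that produce a given sign pattern form a convex set. On that set the solution is affine, with linear part $\mathbf B_{TT}^{-1}$ on its support $T$. These sets divide any segment into finitely many intervals, which gives the Lipschitz bound. ∎

Let $S$ be the support of $\beta_0$, and put $R=4K\lambda\sqrt s$ and $k=\lfloor513M^2K^2s\rfloor$. Let $\Omega$ be the compact convex set of pairs $(\omega,\rho)$ with
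$$\omega\in[0,\lambda]^d,\qquad\sum_{j\notin S}(\lambda-\omega_j)^2\le4R^2,\qquad\|\rho\|_\infty\le\lambda/(8K).$$
For such a pair, the set $J=\{j\notin S:\omega_j<\lambda/2\}$ has at most $256K^2s$ elements. Consider the system
$$(\rho-\mathbf A\Delta)_j\in\omega_j\operatorname{Sgn}(\beta_j),\qquad j=1,\ldots,d.\tag{B.1}$$
Call a solution *sparse* if the union of its support with $S$ has at most $k$ elements. Since $2k\le p$, Lemma B.1 shows that there is at most one sparse solution.

We first bound the error of a sparse solution. Define $f_j=\omega_j\operatorname{sgn}(\beta_{0j})$ on $S$, $f_j=0$ on $J$, and $f_j=\rho_j$ elsewhere. Then $\beta_0$ solves (B.1) with $\mathbf f$ in place of $\rho$. Applying Lemma B.1 on the union of the two supports gives
$$\|\Delta\|\le K\|\rho-\mathbf f\|\le K\Big\{2\lambda\sqrt s+\frac{\lambda}{8K}\sqrt{|J|}\Big\}\le R.\tag{B.2}$$

Next we count the binding constraints, in the manner of Zhang and Huang (2008). The set
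$$E=S\cup\{j:|(\rho-\mathbf A\Delta)_j|=\omega_j\}$$
contains the support of the solution. Suppose that $|E|>k$. Choose $T\subseteq E$ of size $k+1$ containing that support and $S$. For $j\in T\setminus(S\cup J)$ we have $|(\mathbf A\Delta)_j|\ge\lambda/4$, whereas $\|(\mathbf A\Delta)_T\|\le MR$. Thus
$$k+1\le s+256K^2s+256M^2K^2s\le513M^2K^2s,$$
a contradiction. Hence $|E|\le k$.

Now consider the subset of $\Omega$ on which a sparse solution exists. It contains the point with $\rho=\mathbf 0$, $\omega=0$ on $S$, and $\omega=\lambda$ elsewhere. It is closed by (B.2). It is also relatively open, because the solution of the system restricted to $E$ varies continuously, and the inequalities outside $E$ are strict. Since $\Omega$ is connected, a sparse solution $\Gamma(\omega,\rho)\in D$ exists throughout $\Omega$. The same argument, together with uniqueness, shows that $\Gamma$ is continuous.

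For $\beta\in D$, let $\bar{\mathbf r}(\beta)$ be the convex hull of all limits of $\mathbf r(\beta')$ along sequences in $D$ tending to $\beta$. By P.3, this correspondence has nonempty compact convex values and a closed graph. Send $(\omega,\rho)$ to
$$\{(q_j(|\beta_j|))_{j\le d}\}\times\bar{\mathbf r}(\beta),\qquad\beta=\Gamma(\omega,\rho).$$
For $j\notin S$, condition P.2 gives $0\le\lambda-q_j(|\beta_j|)\le2|\Delta_j|$. By (B.2) and P.3, the image lies in $\Omega$.

Kakutani's theorem supplies a fixed point. The corresponding $\hat\beta$ solves (B.1) with $\omega_j=q_j(|\hat\beta_j|)$ and $\rho\in\bar{\mathbf r}(\hat\beta)$. Finally,
$$n|\rho_j-r_j(\hat\beta)|\le\limsup_{\beta\to\hat\beta}|U_j(\beta)-U_j(\hat\beta)|,$$
which proves the theorem. ∎

## APPENDIX C: PROOF OF THEOREM 3

**Part a.** Write the restriction of (7) to the sets $E_i$ and $G_i$ as $\mathbf I-\mathbf Q$. The matrix $\mathbf Q$ is a sum of three block-averaging operators, with coefficients $1/32$, $2$, and $-48$. Hence
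$$\|\mathbf Q\|\le51,\qquad\|\mathbf Q_{TT}\|\le51|T|/k.$$
So the principal submatrices of $\mathbf I-\mathbf Q$ of order at most $k/102$ have inverses of norm at most 2.

The full matrix $\mathbf I-\mathbf Q$ also has a bounded inverse. It acts as the identity on vectors whose block averages vanish. On block-constant vectors, the equation $(\mathbf I-\mathbf Q)\Delta=\mathbf f$ reduces to the stable recursion
$$\bar\Delta_{G_i}=\bar\Delta_{E_i}/32+\bar f_{G_i},\qquad\bar\Delta_{E_{i+1}}=\bar\Delta_{E_i}/2+\bar f_{E_{i+1}}-48\bar f_{G_i}.$$
The couplings from $S$ to $F$ and from $F$ to $E_1$ have norms $12$ and $4\sqrt{k/s}/K=4$. The diagonal block on $F$ has an inverse of norm $K$. Block forward substitution now gives all of the stated norm bounds.

Under P.2, every root $t$ of (5) lies between $0$ and $z$ and satisfies $t\ge z-\lambda$. It vanishes when $|z|<\lambda/2$, because $\psi\ge\lambda/2$. Thus every zero-crossing vanishes on $S$, and $\bar\Delta_S=\lambda/4$. The equations on $F$ give $\Delta_j\ge K\lambda$ there. The equations on $E_1$ then give $\Delta_j\ge4\lambda-\lambda-\lambda/16\ge2\lambda$ there.

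Suppose that $u=\bar\Delta_{E_i}\ge2\lambda$. If $u<14\lambda$, then every coordinate in $G_i$ vanishes. If $u\ge14\lambda$, then $\bar\Delta_{G_i}\le u/32+\lambda/16$. In both cases
$$2u-48\bar\Delta_{G_i}\ge4\lambda,$$
so $\Delta_j\ge2\lambda$ on $E_{i+1}$. By induction, this holds for all $k\ell\ge d/4$ coordinates in the sets $E_i$.

**Part b.** The norm of $\mathbf A$ is bounded by inspection of (8). Consider $\mathbf A_{TT}\Delta=\mathbf f$, with right sides $f_i,f'_i$ for pair $i$ and omitted coordinates set to zero. If both coordinates of the pair lie in $T$, then
$$v_i=\{2(x_i+f_i)-f'_i\}/3,\qquad u_i=(2f'_i-x_i-f_i)/3.$$
Otherwise $v_i$ is $0$ or $f'_i$, and $u_i$ is $0$ or $x_i+f_i$. In all cases,
$$|v_i|\le\tfrac23|x_i|+|f_i|+|f'_i|,\qquad|u_i|\le|x_i|+|f_i|+|f'_i|.$$
Since $x_{i+1}=v_i$, summing a geometric series gives $\|\mathbf A_{TT}^{-1}\|\le C$.

Every zero-crossing has $\Delta_0=\lambda/4$, so $x_1=2\lambda$. Suppose that $x_i\ge2\lambda$, and drop the index. The equations of the pair are
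$$x+\xi-u-2v\in\lambda\operatorname{Sgn}(u),\qquad\xi'-2u-v\in\lambda\operatorname{Sgn}(v).$$
If $v=0$, then $|u|\le17\lambda/32$ and $x\le51\lambda/32$, a contradiction. So $v\ne0$, and the second equation shows that $u$ has the opposite sign. Eliminating $u$ yields
$$v=\tfrac23(x+\xi-\xi'/2)+\lambda\operatorname{sgn}(v).$$
The first term on the right exceeds $\lambda$. Hence $v>0$, and therefore $v>2\lambda$. Induction gives $v_i>2\lambda$ for every $i$. ∎
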